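\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,booktabs,url}
\newtheorem{proposition}{Proposition}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ru}{\hat{\mathsf u}}
\newcommand{\qhat}{\hat{\mathsf q}}
\newcommand{\z}{\mathsf z}
\newcommand{\Q}{\mathsf Q}
\newcommand{\T}{\mathcal{T}^n}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathrm{E}}

\title{Correlations Measured with Automatic Classifiers:\\ One Center and One Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A detector whose outputs have correlation $q$ with a construct $U$ is often used to estimate the correlation $r$ between $U$ and a second construct $V$. Whitehill and Ramakrishnan (2019) modelled the outputs on $n$ subjects as uniform among all normalized vectors of accuracy $q$. They proved that the estimate has mean $qr$, computed the probability $h$ that its sign is wrong, and showed that $h$ decreases in $n$ and in $q$. We give short, self-contained proofs of all these results. (1) The possible outputs form a sphere centered at $q$ times the ground-truth vector, which gives the mean without any coordinates. (2) A wrong sign requires a random ratio that involves only $n$ to fall below a threshold that does not involve $n$. This gives $h$, and it turns both monotonicity statements into inclusions of events. We also correct one boundary case. (3) When the accuracy is itself a sample correlation of normal data, the error probability is exactly a Student $t$ tail, so it need not be integrated numerically.
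\end{abstract}

\section{Introduction}
A study that replaces a questionnaire by a trained detector passes the detector's errors on to every correlation it reports. Whitehill and Ramakrishnan \cite{wr} quantified this effect in terms of three numbers: the accuracy $q$ of the detector for construct $U$, the true correlation $r$ between $U$ and $V$, and the number of subjects $n$. Their main result is that the reported correlation is $qr$ on average. Three further propositions describe how often its sign is wrong.

{\bf Motivating example}:
For $n=3$, the $0$-mean vectors form a plane. In orthonormal coordinates on this plane, let the ground-truth measurements be $\bu=(1,0)$ and $\bv=(0.6,0.8)$, so that $r=0.6$. A detector of accuracy $q=0.6$ returns, after normalization, either $(0.6,0.8)$ or $(0.6,-0.8)$. The investigator then reports $1$ or $-0.28$, with average $0.36=qr$. Neither reported value was needed to find this average: the two outputs have midpoint $q\bu$, whatever $\bv$ may be. The same observation works for every $n$.

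{\bf Contributions}:
Propositions \ref{prop:mean}--\ref{prop:q} below are those of \cite{wr}, with the same numbering.
(1) We prove the $qr$ law by locating the center of a sphere. The original proof builds a basis of $\mathbb{R}^n$ adapted to $\bu$ and $\bv$ and solves for the coordinates of three vectors; none of this is needed.
(2) We obtain the other three propositions from a single event, Equation \ref{eqn:event}, which covers $n=3$ and $n>3$ together. The original monotonicity proofs estimate differences of integrals, and one of them invokes a theorem of Ghosh \cite{ghosh}. Ours use neither integrals nor outside results, and they show exactly when the decrease is strict.
(3) We replace the approximate marginalization over the accuracy in \cite{wr} by an exact formula (Proposition \ref{prop:marginal}). The other proofs do not depend on it.

\section{Related Work}
Two of the correlations among three variables confine the third to an interval \cite{glass,leung}. In particular, Langford, et al.~\cite{langford} showed that the sign of the third is forced when $q^2+r^2>1$. Carlson and Herdman \cite{carlson} studied what such ranges imply for proxy measures. The uniform model treated here comes from \cite{wr}, which contains the only earlier proof of all four propositions that we know of.

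The ideas we use are classical, and our contribution is to apply them to this problem. Averaging away the transverse part of a vector that makes a fixed angle with an axis is the standard treatment of the freely rotating polymer chain in three dimensions \cite{flory}. Our proof of the $qr$ law carries that idea over to $\T$. Another familiar route is to average the spherical law of cosines (see \cite{cook} for its reading in terms of correlations), but this also requires resolving $\bv$ into components. Sampling a sphere by normalizing a Gaussian vector is described by Muller \cite{muller}; we keep this step, and the threshold $\alpha$, from \cite{wr}. Comparing $\chi^2$ variables by adding one more square is a textbook coupling.

Finally, the link between correlations, angles and Student's distribution goes back to Fisher \cite{fisher15,fisher24}. Recently Tadi\'c, et al.~\cite[Theorem 3.1]{tadic} used a rotation argument to show that a Gaussian random projection reverses the sign of an inner product with a probability equal to a $t$ tail. Proposition \ref{prop:marginal} is a three-vector analogue, proved in the same way.

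\section{Modelling assumptions}
{\bf Notation}: Sans-serif letters denote random quantities, $\|\cdot\|$ is the Euclidean norm, and $\mathbf{1}=(1,\ldots,1)$. Throughout, $n\geq 3$. Shifts and positive rescalings do not affect the Pearson correlation $\rho$, so we take every measurement vector to have mean $0$ and length $1$. For such vectors $\rho$ is the inner product.

The ground-truth vectors $\bu,\bv\in\mathbb{R}^n$ are fixed, and $r=\bu^\top\bv$. The detector's output $\ru$ is uniform on
\[
\T=\{\bx\in\mathbb{R}^n:\ \mathbf{1}^\top\bx=0,\ \ \bu^\top\bx=q,\ \ \|\bx\|=1\}.
\]
We write $\W$ for the $(n-2)$-dimensional space of vectors orthogonal to both $\mathbf{1}$ and $\bu$. The accuracy $q$ is fixed until Section \ref{sec:marginal}.

\section{Expected Correlation of $\ru\in\T$ with $\bv$}

\begin{proposition}
\label{prop:mean}
Let $q,r\in[-1,1]$. Then (1) $\T$ is an $(n-3)$-sphere, which shrinks to a point when $|q|=1$; and (2) $\E[\rho(\ru,\bv)]=qr$.
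\end{proposition}
\begin{proof}
Write $\bx=q\bu+\be$. The two linear conditions defining $\T$ say exactly that $\be\in\W$, and then $\|\bx\|^2=q^2+\|\be\|^2$. Therefore
\begin{equation}
\label{eqn:sphere}
\T=q\bu+\bigl\{\be\in\W:\ \|\be\|=\sqrt{1-q^2}\bigr\},
\end{equation}
which is (1). The uniform distribution is unchanged by $\be\mapsto-\be$, so $\E[\ru]=q\bu$. Taking the inner product with $\bv$ gives (2).
\end{proof}

\noindent{\bf Example}: For $n=4$, the set $\T$ is a circle. Any two diametrically opposite outputs add up to $2q\bu$, so the two correlations they report average to exactly $qr$.

\section{Probability of false correlations}
As in \cite{wr}, a \emph{false correlation} is the event $\rho(\ru,\bv)\geq0$ when $r<0$ (false positive), or the event $\rho(\ru,\bv)<0$ when $r>0$ (false negative). In this section $q\in(0,1]$ and $0<|r|<1$. (If $|r|=1$, then $\bv=\pm\bu$, the estimate always equals $qr$, and its sign is never wrong.) Put
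\begin{equation}
\label{eqn:alpha}
c=\frac{|qr|}{\sqrt{1-r^2}},\qquad
\alpha=\frac{1-q^2}{c^2}-1=\frac{1-q^2-r^2}{q^2r^2}.
\end{equation}
Let $f_k$ and $F_k$ be the density and distribution function of $\chi^2_k$, with $F_k=0$ on $(-\infty,0]$, and let $\mathrm{I}[\cdot]$ denote an indicator. The appendix contains the proofs of the statements below.

\begin{proposition}
\label{prop:h}
The event $r\rho(\ru,\bv)\leq0$ has probability
\[
h(n,q,r)=
\begin{cases}
\frac12\,\mathrm{I}[c^2\leq1-q^2] & n=3,\\[3pt]
\frac12\int_0^\infty f_1(t)\,F_{n-3}(\alpha t)\,dt & n>3.
\end{cases}
\]
This is also the probability of a false correlation, except when $n=3$, $r>0$ and $q^2+r^2=1$ all hold.
\end{proposition}

The exception is not mentioned in \cite{wr}, but it cannot be removed. In that case the two possible estimates are $0$ and $2qr$, so a false negative has probability $0$ although $h=\frac12$.

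\begin{proposition}
\label{prop:n}
For fixed $q$ and $c$, we have $h(n+1,q,r)\leq h(n,q,r)$. The inequality is strict whenever $h(n,q,r)>0$.
\end{proposition}

\begin{proposition}
\label{prop:q}
If $0<q<q'\leq1$, then $h(n,q',r)\leq h(n,q,r)$. For $n>3$, the inequality is strict whenever $h(n,q,r)>0$.
\end{proposition}

The positivity condition is needed, since for $n>3$ the function $h$ vanishes on the whole region $q^2+r^2\geq1$. Outside that region, the proof of Proposition \ref{prop:h} also evaluates the integral. With $\mathsf t_k$ a Student variable with $k$ degrees of freedom,
\begin{equation}
\label{eqn:student}
h(n,q,r)=\Pr\left[\mathsf t_{n-3}\geq|qr|\sqrt{\frac{n-3}{1-q^2-r^2}}\right]
\qquad(n>3,\ q^2+r^2<1).
\end{equation}
This is a tail of Fisher's null distribution of a partial correlation \cite{fisher24}.

\subsection{Marginalizing over a random accuracy $\qhat$}
\label{sec:marginal}
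The accuracy $\qhat$ that a detector attains on $n$ particular subjects fluctuates around $q$. To account for this, \cite{wr} integrates $h$ numerically against Soper's approximation \cite{soper} to the normal-theory distribution of $\qhat$. The exact distribution turns out to be easier to use.

\begin{proposition}
\label{prop:marginal}
Let $\qhat$ be distributed as the sample correlation of $n$ independent bivariate normal pairs with correlation $q\in(0,1)$. Given $\qhat$, let $\ru$ be uniform on the sphere $\T$ of accuracy $\qhat$. Then a false correlation has probability
\[
\Pr\left[\mathsf t_{n-1}\geq|qr|\sqrt{\frac{n-1}{1-q^2}}\right].
\]
\end{proposition}

\subsection{Case Studies}
The two examples of \cite{wr} can now be read from a $t$ table:
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $n$ & $q$ & $r$ & Eq.~\ref{eqn:student} & Prop.~\ref{prop:marginal}\\
\midrule
Electrodermal activity & 14 & 0.57 & $-0.497$ & 0.09 & 0.12\\
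Student engagement & 20 & 0.50 & $0.37$ & 0.17 & 0.18\\
\bottomrule
\end{tabular}
\end{center}
The risks are appreciable, though lower than the numerical values of roughly $0.2$ and $0.3$ reported in \cite{wr}. We have not determined the cause of the difference.

\section{Conclusions}
The theory of \cite{wr} rests on two facts. (1) The sphere of detector outputs has center $q\bu$, so the expected correlation is $qr$. (2) The function $h$ is half the probability that a ratio of Gaussian squares is at most $\alpha$. Adding a subject raises the ratio, and improving the detector lowers $\alpha$.

{\bf Limitation and future work}: The proof of the $qr$ law applies to any distribution on $\T$ whose error $\ru-q\bu$ has mean zero. Our formulas for the probability of a false correlation do use uniformity, and detectors with systematic errors call for a different model. We have not revisited the neural network experiments of \cite{wr}.

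\section{Appendix}
\subsection{Proof of Proposition \ref{prop:h}}
Replacing $\bv$ by $-\bv$ changes neither $r\rho(\ru,\bv)$ nor $h$, so assume $r<0$. Let $\z$ be a standard Gaussian vector in $\W$. Its density is radial, so $\z/\|\z\|$ is uniform on the unit sphere of $\W$, and by Equation \ref{eqn:sphere} we may take $\ru=q\bu+\sqrt{1-q^2}\,\z/\|\z\|$. The vector $\bv-r\bu$ lies in $\W$ and has length $\sqrt{1-r^2}$. Let $\z_1,\ldots,\z_{n-2}$ be orthonormal coordinates of $\z$, the first along this vector. Then
\[
\rho(\ru,\bv)=\sqrt{1-r^2}\left(\sqrt{1-q^2}\,\frac{\z_1}{\|\z\|}-c\right).
\]
Since $c>0$, squaring gives, almost surely,
\begin{equation}
\label{eqn:event}
\rho(\ru,\bv)\geq0\iff \z_1>0\ \text{ and }\ \Q_n\leq\alpha,
\qquad
\Q_n=\frac{\z_2^2+\cdots+\z_{n-2}^2}{\z_1^2}.
\end{equation}
The sign of $\z_1$ is a fair coin independent of $\Q_n$, so this event has probability $\frac12\Pr[\Q_n\leq\alpha]$. For $n=3$ the numerator of $\Q_n$ is $0$. For $n>3$ it is a $\chi^2_{n-3}$ variable independent of $\z_1^2\sim\chi^2_1$, and we condition on $\z_1^2=t$. In both cases
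\begin{equation}
\label{eqn:ratio}
\tfrac12\Pr[\Q_n\leq\alpha]=h(n,q,r).
\end{equation}
A false correlation can differ from the event $r\rho(\ru,\bv)\leq0$ only when the original $r$ is positive and $\rho(\ru,\bv)=0$. Such a tie forces $\Q_n=\alpha$, which has probability $0$ unless $n=3$ and $\alpha=0$, i.e., $q^2+r^2=1$. \qed

\medskip
For $n>3$ and $\alpha>0$, the event in Equation \ref{eqn:event} says that the Student variable $\sqrt{n-3}\,\z_1/(\z_2^2+\cdots+\z_{n-2}^2)^{1/2}$ is at least $\sqrt{(n-3)/\alpha}$. This is Equation \ref{eqn:student}.

\subsection{Proof of Proposition \ref{prop:n}}
Build all the $\Q_n$ from one sequence of independent standard normals. Then $\Q_{n+1}=\Q_n+\z_{n-1}^2/\z_1^2\geq\Q_n$, so the event in Equation \ref{eqn:ratio} shrinks as $n$ grows. If that event has positive probability, then so does $\Q_n\leq\alpha<\Q_{n+1}$, because $\z_{n-1}$ is unbounded and independent of the earlier terms. \qed

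\subsection{Proof of Proposition \ref{prop:q}}
Raising $q$ lowers $1-q^2$ and raises $c$, so it strictly lowers $\alpha$, and the event in Equation \ref{eqn:ratio} shrinks. If $n>3$ and $h>0$, then $\alpha>0$. The decrease is then strict, because $\Q_n$, a ratio of independent $\chi^2$ variables, gives positive mass to every open interval in $(0,\infty)$. \qed

\subsection{Proof of Proposition \ref{prop:marginal}}
Take the normal pairs to have unit variances. After centering, the two data vectors are $\mathsf x$ and $q\mathsf x+\sqrt{1-q^2}\,\mathsf g$, where $\mathsf x$ and $\mathsf g$ are independent standard Gaussian vectors in $\mathbf{1}^\perp$. Given $\mathsf x$, rotate $\mathbf{1}^\perp$ so that $\mathsf x$ points along $\bu$. This preserves angles and the distribution of $\mathsf g$. Hence $\qhat$ is distributed as $\rho(\mathsf y,\bu)$, where
\[
\mathsf y=q\,\mathsf s\,\bu+\sqrt{1-q^2}\,\mathsf g
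\]
and $\mathsf s=\|\mathsf x\|$ is independent of $\mathsf g$, with $\mathsf s^2\sim\chi^2_{n-1}$. The direction of the $\W$-component of $\mathsf y$ is uniform, and it is independent of the pair formed by the length of that component and $\bu^\top\mathsf y$. So, given $\rho(\mathsf y,\bu)$, the vector $\mathsf y/\|\mathsf y\|$ is uniform on the corresponding sphere, and we may take $\ru=\mathsf y/\|\mathsf y\|$. The estimate then has the sign of
\[
\mathsf y^\top\bv=qr\,\mathsf s+\sqrt{1-q^2}\;\mathsf g^\top\bv .
\]
Since $\mathsf g^\top\bv$ is standard normal, $\sqrt{n-1}\,\mathsf g^\top\bv/\mathsf s$ is a $\mathsf t_{n-1}$ variable. Its distribution is symmetric and continuous, which gives the formula for either sign of $r$. \qed

\end{document}
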